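# One Reduction for Attacks on Common-Neighborhood and Katz Sign Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Godziszewski et al. showed that hiding the signs of target links, by removing the signs of other links, is NP-hard for both local and global similarity measures. They use two unrelated reductions. We derive both results from one reduction from Exact Cover by 3-Sets. The local result covers measures that vanish when the signed common-neighbor count is zero and are nonzero when it is positive; the original statement omits a necessary condition of the latter kind. The global result covers the Signed Katz measure with one target link, threshold zero, and any decay parameter, where a divergent score counts as a failed attack. It follows from the local construction by a one-line matrix identity and Jensen's inequality.**

## I. Introduction

Several works have asked how hard it is to mislead a similarity measure by concealing a part of a network. Zhou et al. [1] and Dey and Medya [2] studied this question for link prediction. Godziszewski et al. [3] extended it to signed networks, in which an attacker removes the signs of some links in order to hide the signs of others. Their main result is that this problem is NP-hard for local measures [3, Theorem 1] and for the global Signed Katz measure, in the latter case even with a single target link [3, Theorem 3].

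The two parts of this result have had separate arguments. The local part is a reduction from Vertex Cover that builds a star, as in [1, Theorem 3.3] and [2, Theorem 8]. The global part is attributed in [3] to a reduction from Hamiltonian Cycle, which is not printed there. Its unsigned predecessor [1, Theorem 4.4] rests on an extremal assertion: among connected graphs on a given node set, a Hamiltonian path between two nodes minimizes their Katz similarity. A complete proof along these lines must establish this assertion with its equality case, and must also deal with attacks that disconnect the network. (Our comparisons concern the conference text [3]; we have not had access to its journal extension [4].)

In this paper, we obtain both parts from one reduction. We first build a network in which the local scores record how far an attack is from an exact cover. We then attach a four-cycle and some leaves. This makes every term of one Katz series nonnegative, and all the terms vanish precisely when the local scores do. No second NP-hard problem, extremal graph, numerical threshold, or tail estimate is needed.

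The saving lies in the global part, and thereby in the result as a whole. For the local part taken alone, we do not improve on the star. That part also needs a correction, because its statement in [3] admits the identically zero measure. Section IV-B explains this, and recalls the star argument under exactly the assumption that the proof in [3] uses.

Some of our ingredients are known. The incidence network with a root appears in [2, Theorem 9], where it encodes Set Cover with a positive threshold; we add one node with negative links. The cancellation of walks across a four-cycle with one negative link is known as zero transfer in the study of quantum walks [5], [6]. Comparing the closed walks at two nodes is the idea behind cospectral vertices [7]. Our contribution is to combine these so that one Katz score tests all the local constraints at once.

## II. Background

A *signed network* is an undirected graph with node set $V$ whose links may carry a sign. Its adjacency matrix $A$ has $A_{uv}=1$ for a positive link and $A_{uv}=-1$ for a negative link. We set $A_{uv}=0$ if there is no link or if the link has no sign. We write $e_v$ for the unit vector of a node $v$.

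Let $c_s(u,v)$ be the set of nodes joined to $u$ and $v$ by links of equal signs, and let $c_d(u,v)$ be the set of those joined to them by links of opposite signs. We use the following measures of Derr et al. [8].

- **Signed Common Neighborhood** (SCN):
$$\mathrm{SCN}(u,v)=|c_s(u,v)|-|c_d(u,v)|=(A^2)_{uv}.$$

- **Signed Jaccard** (SJ): the value $\mathrm{SCN}(u,v)$ divided by the number of nodes with a signed link to $u$ or $v$, or $0$ if there are none.

- **Signed Katz** (SK), with decay parameter $\beta\in(0,1)$ and horizon $\gamma$:
$$\mathrm{SK}(u,v)=\sum_{l=1}^{\gamma}\beta^l (A^l)_{uv}.$$

The entry $(A^l)_{uv}$ sums the product of the signs over all walks of length $l$ from $u$ to $v$. It is therefore the number of balanced walks minus the number of unbalanced ones, which is how [3] writes it. The horizon is $\gamma=\infty$ in [3] and is a parameter in [8].

We consider local measures $sim$ that satisfy, in every signed network,
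$$\mathrm{SCN}(u,v)=0\implies sim(u,v)=0, \tag{1}$$
$$\mathrm{SCN}(u,v)>0\implies sim(u,v)\neq 0. \tag{2}$$
These include SCN, SJ, and every other measure whose sign agrees with that of SCN.

## III. Attack Model

The following problem was introduced in [3].

**Problem 1** (Neutralizing Sign Prediction (NSP))**.** *An instance consists of a network with a set $E$ of signed links and a disjoint set $H$ of unsigned target links, a set $D\subseteq E$, a budget $k\le |D|$, and a threshold $r\ge 0$. Decide whether the signs of at most $k$ links of $D$ can be removed so that*
$$|sim'(u,v)|\le r\quad\text{for all }\{u,v\}\in H,$$
*where the prime denotes the score after the removal.*

We call a removal within the budget an *attack*, and say that it *succeeds* if these inequalities hold. A Katz series that diverges to $+\infty$ does not satisfy the inequality.

Two variants from [3] change only the goal. Neutralizing Total Sign Prediction (NTSP) requires $\sum_{\{u,v\}\in H}|sim'(u,v)|\le r$. Neutralizing Signed Common Neighborhood (NSCN) requires $\mathrm{SCN}'(u,v)\le r$ for every target link.

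## IV. Complexity Analysis

We first give the reduction, and then discuss the assumptions.

### A. NP-Hardness Results

We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete [9, problem SP2]. Given a set $X$ of $3m$ elements and a family $\mathcal F$ of three-element subsets of $X$, it asks for an *exact cover*, i.e., a subfamily in which every element occurs exactly once. An exact cover has $m$ members, so we may assume that $|\mathcal F|\ge m$.

**Theorem 1.** *For every local similarity measure satisfying (1) and (2), NSP is NP-hard, even if $r=0$.*

*Proof.* Take the nodes $X\cup\mathcal F\cup\{p,z\}$ and the following links:

- **choice links**: a positive link $\{p,T\}$ for each $T\in\mathcal F$;
- **membership links**: a positive link $\{T,x\}$ whenever $x\in T\in\mathcal F$;
- **offset links**: a positive link $\{p,z\}$, and a negative link $\{z,x\}$ for each $x\in X$.

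Let $D$ be the set of choice links, $k=|\mathcal F|-m$, $r=0$, and $H=\{\{p,x\}:x\in X\}$.

Identify an attack with the family $\mathcal K\subseteq\mathcal F$ of triples whose choice links keep their signs. The attacks are then the subfamilies with $|\mathcal K|\ge m$, and
$$\delta(x):=\mathrm{SCN}'(p,x)=|\{T\in\mathcal K:x\in T\}|-1 .$$

If $\mathcal K$ is an exact cover, then $\delta\equiv0$, and the attack succeeds by (1). Otherwise $\delta\not\equiv0$, while $\sum_x\delta(x)=3|\mathcal K|-3m\ge0$. Hence some $\delta(x)$ is positive, and the attack fails by (2). □

The same instances settle the two variants. At $r=0$, the goals of NTSP and NSP coincide, and we have just seen that $\delta\le0$ holds only for exact covers.

**Corollary 1.** *NSCN is NP-hard, and so is NTSP for every measure satisfying (1) and (2), even if $r=0$.*

We now replace the $3m$ target links with one.

**Theorem 2.** *For every $\beta\in(0,1)$ and every horizon $6\le\gamma\le\infty$, NSP for the Signed Katz measure is NP-hard, even if $|H|=1$ and $r=0$. For $\gamma=\infty$, a score of $+\infty$ counts as a failed attack.*

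*Proof.* Keep the nodes, the signed links, $D$, $k$, and $r$ of the previous construction. Add nodes $s,t,q$ and:

- **a four-cycle**: positive links $\{s,p\}$, $\{s,q\}$, $\{t,p\}$, and a negative link $\{t,q\}$;
- **leaves**: $m+1$ new nodes, each with a positive link to $q$, so that $q$ has degree $d:=m+3$.

The only target link is now $\{s,t\}$.

Fix an attack $\mathcal K$, and let $A$ be the adjacency matrix after it. Put $M=A^2$ and $a_l=(A^l)_{st}$, so that $\mathrm{SK}'(s,t)=\sum_{l=1}^{\gamma}\beta^l a_l$. Every signed link has exactly one end in $X\cup\{p,q\}$, and neither $s$ nor $t$ lies in this set. Thus $a_l=0$ for odd $l$.

The diagonal entries of $M$ count the signed links at each node, and its other entries are SCN scores. Since $\mathrm{SCN}'(p,q)=1-1=0$, we have
$$Me_q=d\,e_q,\qquad Me_p=(|\mathcal K|+3)\,e_p+\sum_{x\in X}\delta(x)\,e_x. \tag{3}$$
Moreover, $Ae_s=e_p+e_q$ and $Ae_t=e_p-e_q$. As $M$ is symmetric, for every $j\ge0$ we get
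$$a_{2j+2}=(e_p+e_q)^{\top}M^j(e_p-e_q)=(M^j)_{pp}-(M^j)_{qq}=(M^j)_{pp}-d^{\,j}. \tag{4}$$

If $\mathcal K$ is an exact cover, then (3) gives $Me_p=d\,e_p$. By (4), every $a_l$ is zero, and the attack succeeds.

Suppose that $\mathcal K$ is not an exact cover. By the spectral theorem, $(M^j)_{pp}=\sum_i w_i\lambda_i^j$. Here the $\lambda_i\ge0$ are the eigenvalues of $M=A^2$, and the $w_i$ are the squared coordinates of $e_p$ in an orthonormal eigenbasis, so they sum to $1$. Jensen's inequality yields
$$(M^j)_{pp}\ge (M_{pp})^j=(|\mathcal K|+3)^j\ge d^{\,j},$$
so every $a_l$ is nonnegative by (4). Finally, (3) and (4) give
$$a_6=\|Me_p\|^2-d^2\ge\sum_{x\in X}\delta(x)^2\ge1 .$$
Therefore $\mathrm{SK}'(s,t)\ge\beta^6>0$, and the attack fails. □

Both constructions take polynomial time, which completes the proof of the main result.

### B. The Role of the Assumptions

Theorem 1 of [3] is stated with condition (1) alone. In this form it cannot hold: the measure $sim\equiv0$ satisfies (1) and makes every instance a "yes" instance. The proof in [3] uses a further property when it infers, from a zero score, that a common neighborhood is empty. What this step requires is the following special case of (2):

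$(2')$ *If the signed links form a star and are all positive, then any two of its leaves have a nonzero score.*

Both local measures considered in [3] satisfy all of (2). To cover also the measures that satisfy only $(2')$, we recall the star argument. It is due to [1]–[3], and we have only condensed it.

**Proposition 1.** *Theorem 1 remains true with $(2')$ in place of (2).*

*Proof.* Take an instance $(\Gamma,k)$ of Vertex Cover [9], with $k$ at most the number of nodes. Join a new root by positive links to all nodes of $\Gamma$. Let $D$ consist of these links, let $H$ be the edge set of $\Gamma$, and keep the budget $k$. Remove the signs of the links between the root and a set $S$ of nodes. A target link with an end in $S$ then has score zero by (1), and any other target link has a nonzero score by $(2')$. So the attack succeeds exactly when $S$ is a vertex cover. □

Finally, the definition of SK in [3] places no convergence condition on $\beta$. Our instances do not depend on $\beta$ or $\gamma$, so the proof of Theorem 2 applies unchanged under two common ways of ensuring finite scores. One may fix any $\beta\in(0,1)$ and a finite horizon $\gamma\ge6$. Alternatively, one may keep $\gamma=\infty$ and choose $\beta$ with the network. Any $\beta\le1/|V|$ makes all scores converge after every attack, because $|(A^l)_{uv}|\le(|V|-1)^l$.

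When $\beta$ is fixed and $\gamma=\infty$, the series of a successful attack is zero term by term, whereas that of a failed attack may diverge to $+\infty$. We make no claim about the narrower problem in which $\beta$ is fixed and the infinite series is promised to converge after every attack.

## References

Theorem numbers in [1] and [2] refer to the arXiv versions.

[1] K. Zhou, T. P. Michalak, M. Waniek, T. Rahwan, and Y. Vorobeychik, "Attacking similarity-based link prediction in social networks," in *Proc. AAMAS*, 2019, pp. 305–313. arXiv:1809.08368.

[2] P. Dey and S. Medya, "Manipulating node similarity measures in networks," in *Proc. AAMAS*, 2020, pp. 321–329. arXiv:1910.11529.

[3] M. T. Godziszewski, T. P. Michalak, M. Waniek, T. Rahwan, K. Zhou, and Y. Zhu, "Attacking similarity-based sign prediction," in *Proc. IEEE ICDM*, 2021. DOI 10.1109/ICDM51629.2021.00173.

[4] M. T. Godziszewski, M. Waniek, Y. Zhu, K. Zhou, T. Rahwan, and T. P. Michalak, "Adversarial analysis of similarity-based sign prediction," *Artificial Intelligence*, 2024.

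[5] A. Sett, H. Pan, P. E. Falloon, and J. B. Wang, "Zero transfer in continuous time quantum walks," arXiv:1902.11115, 2019.

[6] R. Chaves, B. O. Chagas, and G. Coutinho, "Why and how to add direction to a quantum walk," arXiv:2203.13857, 2022.

[7] A. J. Schwenk, "Almost all trees are cospectral," in *New Directions in the Theory of Graphs*. Academic Press, 1973, pp. 275–307.

[8] T. Derr, C. Wang, S. Wang, and J. Tang, "Signed node relevance measurements," arXiv:1710.07236, 2017.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
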